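# Lower Bounds for Growing a Connected Dominating Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

A connected dominating set can be built by growing a tree: repeatedly scan a leaf, attach its new neighbors, and output all scanned vertices. Guha and Khuller showed that looking one vertex ahead gives the ratio $2(1+H(\Delta))$, where $\Delta$ is the maximum degree and $H$ is the harmonic function. We ask whether a better deterministic rule for choosing the leaf can remove the factor 2. We prove two lower bounds, both unconditional and valid for rules with unlimited computing time.

Suppose the rule sees the number of new neighbors of each leaf and of each vertex one step beyond it, but not the overlaps of these neighborhoods or the non-tree edges among reached vertices. Then the best ratio is $(2+o(1))\ln\Delta$. Suppose instead that the rule has no look-ahead, but sees the degrees of the reached vertices and all edges among them. Then its ratio exceeds $2.1\ln\Delta$ for large $\Delta$, although a randomized rule is known to achieve $(1+o(1))\ln\Delta$. In this second model we also give a deterministic polynomial time rule with ratio $2(1+eH(\Delta))$.

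## 1 Introduction

A *connected dominating set* of a graph is a set of vertices that induces a connected subgraph and contains a neighbor of every other vertex. Guha and Khuller [6] gave two approximation algorithms for finding a smallest one. Their first algorithm grows a single tree, inspects only its surroundings, and has ratio $2(1+H(\Delta))$. Their second uses the whole graph and has ratio $\ln\Delta+O(1)$. They also showed that the obvious greedy rule for growing the tree fails, which is why the first algorithm looks one vertex ahead.

Borgs, Brautbar, Chayes, Khanna and Lucier [3] replaced the look-ahead by a random choice and obtained essentially the same guarantee. Khuller and Yang [7] then reached $(1+o(1))\ln\Delta$ in two ways. One of their algorithms is a randomized rule without look-ahead. The other is deterministic, but uses the structure of the graph up to distance two from the chosen vertices.

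This leaves the question of whether a deterministic rule can remove the factor 2 without such additional information. Hardness of approximation does not decide it. It gives a lower bound of $\ln\Delta-O(\ln\ln\Delta)$, for polynomial time algorithms and assuming $P\ne NP$ [4]. We know of no earlier lower bound with leading constant above 1 for the rules studied here.

### 1.1 Our Results

We consider two kinds of deterministic rules, defined in Section 1.2. *Look-ahead rules* see neighbor counts one step beyond the tree. *One-hop rules* see the subgraph reached so far and the degrees of its vertices. For large $\Delta$ the bounds on the ratio are as follows.

| Deterministic rule | Lower bound | Upper bound |
|---|---|---|
| Look-ahead | $2\ln\Delta-O(\ln\ln\Delta)$ (Theorem 3.3) | $2(1+H(\Delta))$ (Theorem 2.1, after [6]) |
| One-hop | $(C-o(1))\ln\Delta$ with $C\approx2.12$ (Theorem 4.2) | $2(1+eH(\Delta))$ (Theorem 2.2) |

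The first row shows that the leading constant of Guha and Khuller is optimal for look-ahead rules. The second shows that no deterministic one-hop rule can even match it. In particular, any derandomization of the one-hop algorithm of [7] within its model loses a factor greater than 2. Theorem 2.2 shows that a constant factor loss is enough.

Adversary arguments for classes of greedy algorithms were used for set cover by Angelopoulos and Borodin [2], where the leading constant is 1. Our adversaries obtain more by also keeping good vertices out of reach. The difficulty is that all scanned vertices must then be dominated by a few other vertices, which the rule must not be able to identify.

### 1.2 Preliminaries

Graphs are simple and connected, with $n$ vertices. We write $\gamma$ and $\gamma_c$ for the minimum sizes of a dominating set and a connected dominating set. Our upper bounds are relative to $\gamma$ and our lower bounds to $\gamma_c$, so each holds for both benchmarks.

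We use the colors of [6]. Every vertex starts white. *Scanning* a vertex makes it black and makes its white neighbors gray. Gray and black vertices are *marked*. The *yield* of a vertex is its number of white neighbors.

First a root of maximum degree is scanned. A *rule* then chooses gray vertices to scan until no white vertex remains. Its output is the set of all black vertices. A rule may be any deterministic function of $n$, $\Delta$ and everything it has seen. It always sees the names, colors and degrees of the marked vertices, and which scan marked each. It never sees the name of a white vertex.

- A **one-hop rule** also sees all edges between marked vertices, and hence the yields of the gray vertices. This is the information available in the $1^+$-local model of [3].
- A **look-ahead rule** instead sees the *ports* of each gray vertex, that is, its edges to white vertices. For each port it sees the yield and degree of the white end. A port keeps a fixed number until it *closes*, which happens when that end is marked.

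A look-ahead rule is not told how many white neighbors the two ends of a port share. The algorithm of [6] subtracts this overlap when it evaluates a pair, but its guarantee does not need it, as we recall in Section 2.1.

### 1.3 Applications

These rules model the exploration of a network in which a node discloses its contacts only after it has been recruited [3]. Each recruitment has a cost, so every scanned vertex is counted. If scanned vertices could be discarded for free, a one-hop rule could scan everything and then solve the problem exactly.

## 2 Algorithms

### 2.1 With Look-Ahead

Let the *score* of a vertex be the number of white vertices in its closed neighborhood. In each round, choose a vertex of largest score among the gray vertices and the white ends of ports. If it is gray, scan it. If it is white, scan the gray end of the port and then the vertex itself. (When a vertex is scanned, the rule is told which of its ports led to which new vertex.)

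**Theorem 2.1 (after [6])** *This look-ahead rule scans at most $2(1+H(\Delta))\gamma$ vertices.*

*Proof:* We use the charging argument of [6]. Partition the vertices into $\gamma$ sets $S_c$, each contained in the closed neighborhood of a vertex $c$. Divide the cost of each round equally among the vertices it marks, counting the root scan as a round.

The first round that marks part of $S_c$ charges it at most 2. Afterwards $c$ is black or can be chosen. Hence a round that starts with $u$ white vertices in $S_c$ marks at least $u$ vertices, and charges each at most $2/u$. The later charges to $S_c$ total at most $2H(\Delta)$. □

### 2.2 Without Look-Ahead

The algorithm of [3] scans a gray vertex of largest yield and then a random newly marked vertex. We replace the random choice by an exponential potential, in the manner of online set cover [1]. Each vertex $u$ gets weight $x_u=1$ at the end of the round that marks it. After the root scan, a round has two steps.

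**Step 1.** Scan a gray vertex of largest yield, and let $W$ be the set it marks. For each $u$ marked before this round, let $f_u=|N(u)\cap W|/|W|$.

**Step 2.** For each such $u$ and each $q\in W$, define
$$x_u^q=\frac{x_u}{1+(e-1)f_u}\cdot\begin{cases}e&\text{if $u$ is adjacent to $q$,}\\1&\text{otherwise.}\end{cases}$$
Scan a vertex $q$ minimizing $\sum_u x_u^q$, and replace each $x_u$ by $x_u^q$.

**Theorem 2.2** *This polynomial time one-hop rule scans at most $2(1+eH(\Delta))\gamma$ vertices.*

*Proof:* The average of $x_u^q$ over $q\in W$ is $x_u$. Step 2 therefore does not increase the total weight, which stays at most $n$.

Let $D$ be a minimum dominating set. For $c\in D$, let $h_c$ count the rounds that start with $c$ marked and choose $q$ adjacent to $c$. In any round that starts with $c$ marked, $|W|$ is at least the yield of $c$, and this yield falls by at least $f_c|W|$. The values $f_c$ therefore sum to at most $H(\Delta)$. At the end, $\ln x_c\ge h_c-(e-1)H(\Delta)$.

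By concavity,
$$\sum_{c\in D}\ln x_c\le\gamma\ln(n/\gamma)\le\gamma\ln(\Delta+1)\le\gamma H(\Delta).$$
Thus $\sum_c h_c\le eH(\Delta)\gamma$.

In each round some $c\in D$ dominates $q$. Either the round counts towards $h_c$, or it marks $c$. The root scan already marks a vertex of $D$. So there are at most $\gamma-1+eH(\Delta)\gamma$ rounds of two scans. □

## 3 Lower Bound I: Look-Ahead Rules

The graph has two main kinds of vertices, *elements* and *decoys*. Scanning an element marks about a $1/K$ fraction of the white decoys, but few elements. Scanning a fresh decoy marks about a $1/K$ fraction of the white elements, but spoils the other gray decoys. The rule thus pays two scans for each useful one. The adversary answers with numbers only, and builds the graph afterwards.

### 3.1 The Adversary

Let $\Delta$ be large, and put
$$K=\lceil\ln\Delta\rceil,\qquad T=\lfloor(K-1)(\ln\Delta-22\ln\ln\Delta)\rfloor,\qquad M=3T,$$
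$$\varepsilon=M^{-2},\qquad \rho=1-1/K,\qquad N_0=\lceil M^4\rho^{-T}\rceil,\qquad U_0=2KM^6N_0.$$
Then $K^2\le M$. Since $\rho^{-T}\le e^{T/(K-1)}$, we have $U_0=O(\Delta/\ln\Delta)$.

There are $U_0$ elements and $N_0$ decoys. The adversary keeps the number $U$ of white elements, the number $N$ of white decoys, and their respective common yields $w$ and $d$. The initial yields are the even integers $w_0=\varepsilon U_0$ and $d_0=U_0/K$. Elements are reported to have degree $w_0$, plus one if adjacent to the root. Decoys are reported to have degree $d_0$.

A port is an *E-port* if it leads to an element, and a *D-port* if it leads to a decoy. Only elements have D-ports. A gray decoy is either *strong*, with $d$ E-ports, or *weak*, with $\lceil\varepsilon U\rceil$ E-ports.

The elements and decoys marked by one scan form a *batch*. A batch $P$ comes with numbers $\alpha_P$ and $\beta_P$. Every element still white after $P$ will have $\alpha_P$ neighbors in $P$, and every such decoy will have $\beta_P$. Accordingly, $P$ always has exactly $\alpha_PU$ E-ports and $\beta_PN$ D-ports.

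Suppose a vertex $v$ with $a$ E-ports and $b$ D-ports is scanned. Below, *evenly* means in shares that differ by at most one.

**Step 1.** Mark a batch $Q$ of $a$ elements and $b$ decoys. Let $\alpha_Q$ be the largest even integer at most $\varepsilon a$, and $\beta_Q$ the smallest even integer at least $a/K+1$. The new values are
$$U'=U-a,\qquad N'=N-b,\qquad w'=w-\alpha_Q,\qquad d'=d-\beta_Q.$$

**Step 2.** Each decoy of $Q$ is strong. It gets $d'$ E-ports and $\beta_Q$ edges to elements of $Q$. For now we fix only how many of these edges end at each element, sharing them evenly.

Share $\beta_QN'$ D-ports evenly among the elements of $Q$, with one exception. The batch marked by the $T$th scan of an element is *special*. In it, $\beta_Q$ elements called *carriers* get $N'$ D-ports each, and the others get none.

On the elements of $Q$ place a graph whose degrees differ by at most one and which has $J$ edges, where
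$$2J=aw-\beta_QN-\alpha_QU'+bd'.\tag{1}$$
Give each element enough E-ports that its ports and its edges inside $Q$ total $w$. By (1), $Q$ has $\alpha_QU'$ E-ports.

**Step 3.** If $v$ is a strong decoy and fewer than $T$ elements have been scanned, all other strong decoys become weak.

In each earlier batch $P$, close $a\alpha_P$ E-ports and $b\beta_P$ D-ports as follows. The vertex $v$ closes all its ports. Each gray decoy closes enough to retain $d'$ if it is strong, and $\lceil\varepsilon U'\rceil$ if it is weak. The remaining E-closings are shared evenly among the gray elements of $P$. So are the remaining D-closings, with the larger shares going to elements with more D-ports. In the special batch, each carrier instead closes $b$ D-ports.

The root scan is handled by these steps with $a=w_0$ and $b=0$. The root also has $\Delta-w_0$ pendant neighbors, which belong to no batch and whose scans change nothing.

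After the root, we let the rule make $2T$ scans. If fewer than $T$ of them scan elements, the adversary itself continues by scanning gray elements until there have been $T$. Thus the special batch exists, and at most $M$ scans follow the root.

**Lemma 3.1** *All steps can be carried out, and in a step no vertex closes more than $a$ E-ports or $b$ D-ports. The following hold throughout.*

*(a) $U\ge M^{10}$ and $U\ge M^6N$. Up to and immediately after the creation of the special batch, $N\ge M^3$. Once it exists, $N\le2M^4$.*

*(b) $\varepsilon U\le w\le\varepsilon U+2(M+1)$ and $U/K-3(M+1)\le d\le U/K$.*

*(c) Each gray element and each weak decoy has between $\varepsilon U/2$ and $2\varepsilon U$ E-ports.*

*(d) Each gray element outside the special batch has $\lambda N$ D-ports, rounded up or down, for some $\lambda\in[1/K,\ 1/K+M^{-6}]$.*

*Proof:* We use induction on the scans. The hypothesis gives $\varepsilon U/2\le a\le U/K$ and $b\le N$.

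Consider any batch $P$, including the new one. Let it have $p$ elements, of which $p'\ge p-M$ are gray after the current scan. The bounds at its creation show that $p\ge M^8/2$ and that $P$ has at most $2\varepsilon p/M^2$ decoys. Consequently
$$\alpha_P=(1+o(1))\varepsilon p',\qquad \#\{\text{decoys of }P\}+1=o(\alpha_P),\qquad \frac1K\le\frac{\beta_P-1}{p'}\le\frac{\beta_P}{p'}\le\frac1K+M^{-6}.\tag{2}$$

For (a), let $s$ and $j$ count the scans of strong decoys and of elements so far. Only element scans mark decoys. Until $j=T$, each strong scan leaves no strong decoy, so $s\le j$. Since the rule makes only $2T$ scans, we always have $s\le\min(j,T)$.

A strong scan multiplies $U$ by at least $\rho$, and any other scan by at least $1-2\varepsilon$. Hence
$$U\ge U_0\rho^s/2=KM^6N_0\rho^s\ge M^{10}.$$
Each of the first $T$ element scans gives $N'\le\rho N+1$, by (d). Thus
$$N\le N_0\rho^{\min(j,T)}+K\le2N_0\rho^s,$$
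which proves both upper bounds on $N$. Each of these scans also gives $N'\ge\rho N(1-4M^{-3})$, by (d) and $N\ge M^3$. So $N$ stays above $M^4/2$ during them. This proves (a).

Part (b) follows by adding the rounding errors in Step 1.

The right side of (1) is even. It is nonnegative because
$$aw-\alpha_QU'\ge\varepsilon a^2\ge aN\ge\beta_QN.$$
It is at most $\varepsilon a^2+2(M+1)a+2U+NU=o(a^2)$. So the graph in Step 2 exists.

In Step 3 each decoy closes between $0$ and $a$ ports. (When a strong decoy becomes weak, $a=d$.) By (2), the number of E-closings left for the gray elements is nonnegative, and each share is at most $2\varepsilon a+1\le a$.

After the step, $P$ has $\alpha_PU'$ E-ports, and its decoys hold an $o(1)$ fraction of them. Its gray elements therefore average $(1+o(1))\varepsilon U'$. Their counts differed by at most $2M^4+3$ at creation, and this spread grows by at most one per scan. Since $\varepsilon U'\ge M^8$, part (c) follows. In particular no count becomes negative.

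Outside the special batch, the D-port counts of the gray elements of $P$ stay within one of each other and total $\beta_PN'$. Each share closed is at most $\lceil b\beta_P/p'\rceil\le b$. Together with (2), this proves (d). Each carrier always has exactly $N$ D-ports. If a carrier is scanned then $b=N$, so this remains true. □

### 3.2 The Graph

**Lemma 3.2** *Let $A$ and $B$ be disjoint sets and let $\delta$ be an integer. Suppose integers $0\le x_u\le|B|$, for $u\in A$, sum to $\delta|B|$. Then some simple bipartite graph gives each $u\in A$ degree $x_u$ and each vertex of $B$ degree $\delta$. We may also impose either one of the following conditions.*

*(i) One chosen $u\in A$ is adjacent to a prescribed set of at most $x_u$ vertices.*

*(ii) A chosen subset of $A$ whose degrees total at least $|B|$ dominates $B$.*

*Proof:* Arrange $B$ in a circle, and give each $u$ in turn the next $x_u$ vertices. For (i), put $u$ and its prescribed set first. For (ii), put the chosen subset first. □

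**Theorem 3.3** *For all large $\Delta$ and every deterministic look-ahead rule, there is a graph of maximum degree $\Delta$ on which the rule scans at least $(2\ln\Delta-O(\ln\ln\Delta))\gamma_c$ vertices.*

*Proof:* Run the adversary. A *class* is the set of elements of a batch, the set of decoys of a batch, the set of elements that remain white, or the set of decoys that remain white.

For each batch $P$ and each later class $B$, join $P$ to $B$ by Lemma 3.2, with $\delta=\alpha_P$ for elements and $\delta=\beta_P$ for decoys. Here $x_u$ counts the ports of the appropriate kind that $u$ closed when $B$ was marked. If $B$ remains white, $x_u$ counts those still open. Lemma 3.1 gives the required bounds on $x_u$. Use Lemma 3.2 also to join the elements of each batch to its decoys, with the degrees fixed in Step 2.

Add $d_0$ *filler* vertices, one of which, $z$, is adjacent to all the other fillers. Join each remaining white element to $w$ fillers and each remaining white decoy to $d$ fillers, always including $z$.

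This graph agrees with every answer of the adversary. All degrees are as reported. The white neighbors of a vertex at the time of its scan are exactly the new batch. Ports close at the reported times. At any time a white element has yield $w_0-\sum_P\alpha_P$ and a white decoy has yield $d_0-\sum_P\beta_P$, summed over the batches so far. The number of vertices does not depend on the rule. Only $o(\Delta)$ vertices are not pendant neighbors of the root, so the root $r$ is the unique vertex of maximum degree $\Delta$.

We now use the freedom in the wiring. Choose the following vertices, none of which was scanned by the rule or the adversary:

- an element $e_1$ of the first batch;
- a carrier $e_2$;
- decoys $c_1,\dots,c_K$ of the special batch;
- an element $h$ that remains white.

These exist because the special batch has more than $M$ carriers and at least $M^3/K-1$ decoys.

*Scanned vertices.* By (2), whenever $a$ elements are marked after the first batch, $e_1$ closes at least $\varepsilon a/2-1\ge M$ E-ports. At each of the first $T$ element scans, it closes at least $\lfloor b/K\rfloor\ge M+1$ D-ports. By Lemma 3.2(i), make $e_1$ adjacent to all scanned elements outside the first batch, to all scanned decoys in batches up to and including the special one, and to $c_1$. The carrier $e_2$ is adjacent to all later decoys.

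*Gray decoys.* For each batch $P$, join $h$ to its gray decoys and to enough gray elements to make $\alpha_P$ neighbors. This is possible by (2), and all these vertices have open E-ports. Every vertex has at most $U-1$ open E-ports, so Lemma 3.2 joins $P$ to the other white elements.

*Gray elements after the special batch.* The $c_i$ remain strong, so each closes $\beta_Q$ ports when a later batch $Q$ is marked. Since $K\beta_Q$ is at least the number of elements of $Q$, Lemma 3.2(ii) lets the $c_i$ dominate them.

*The other gray elements.* Let $P$ be a batch after the first and no later than the special one. Let $v$ be the element whose scan marked the special batch, and let $b$ be the number of decoys in that batch. Just after this scan, $P$ has $p'$ gray elements. By (2), each of them needs between $2$ and $b-K$ edges to these decoys.

If $v\in P$, join every $c_i$ to $v$. Complete the $\beta_P$ neighbors of each $c_i$ by going around the $p'$ elements in cyclic order. Since $p'\le K(\beta_P-1)$ and $K\beta_P\le2p'$, each element is used once or twice. All remaining demands lie between $0$ and $b-K$, so Lemma 3.2 joins $P$ to the other $b-K$ decoys.

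These four prescriptions concern different bipartite pieces of the graph, so they are compatible. The root dominates its pendant neighbors and the first batch, and $z$ dominates everything that remains white. Hence
$$\{r,z,h,e_1,e_2,c_1,\dots,c_K\}$$
is a dominating set. It is connected: it contains the path $r,e_1,c_1,h,z$, every $c_i$ is adjacent to $h$, and $e_2$ is adjacent to some $c_i$.

The rule makes at least $2T$ scans, and $2T/(K+5)=2\ln\Delta-O(\ln\ln\Delta)$. □

## 4 Lower Bound II: One-Hop Rules

A one-hop rule sees the edges between marked vertices, so we can no longer choose them afterwards. We fix them at random in advance. We then show that a few vertices dominate any set of elements that the rule has time to scan.

Define the increasing function $f$ and the constant $C$ by
$$f(\sigma)=-\ln\left(1-e^{-1/\sigma}\right),\qquad\int_0^C f(\sigma)\,d\sigma=1.$$
Numerically $C\approx2.12$. The upper Riemann sum on $[0,2.1]$ with step $0.02$ is below $0.99$, which certifies that $C>2.1$.

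### 4.1 The Initial Graph

Fix constants $0<c<c'<C$, a constant $\theta$ with $c/c'<\theta<1$, and an integer $K\ge2$. Asymptotic notation in this section may depend on them. Put $L=\ln\Delta$, $M=\lfloor cKL\rfloor$ and $m=\lceil\Delta^\theta\rceil$. For $1\le t\le M$, define
$$\sigma_t=c'-\frac{t}{KL},\qquad p_t=1-e^{-f(\sigma_t)/K}.$$
The $p_t$ are bounded away from $0$ and $1$.

The graph has a root $r$, which is adjacent to $\lceil L^3\rceil$ groups of $Km$ *candidates* each. It has layers $1,\dots,M$ and a final set $Z$ of size $d_{M+1}=\lceil L^4\rceil$. Layer $t$ consists of $M$ *spares* and a set $W_t$ of *elements*, with sizes defined backwards by
$$|W_t|=\left\lceil\frac{(1+1/L)\,d_{t+1}}{1-p_t}\right\rceil,\qquad d_t=|W_t|+M.$$
Every candidate is adjacent to all spares and to all of $Z$. One vertex $z\in Z$ is adjacent to all elements.

We have $d_t\le(1+2/L)d_{t+1}/(1-p_t)$. Since $f$ increases, $\sum_t f(\sigma_t)/K\le LI$, where $I=\int_0^{c'}f<1$. Therefore $d_1=O(L^4\Delta^I)$, and the graph so far has $o(\Delta)$ vertices. Add pendant neighbors to $r$ until its degree is $\Delta$.

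Join each candidate to each element of $W_t$ independently with probability $p_t$. Any $K$ given candidates then dominate such an element with probability $e^{-1/\sigma_t}$. Call $1/\sigma_t$ the *price* of the element. Call a set of at most $M$ elements *cheap* if its total price is at most $(c/c')KL$.

The next lemma is a form of the covering lemma of network information theory, whose second moment proof goes back to El Gamal and van der Meulen [5].

**Lemma 4.1** *For large $\Delta$, any fixed cheap set $A$ is dominated by some $K$ candidates of a fixed group with probability at least $2^{-K-2}$.*

*Proof:* Split the group into $K$ parts of size $m$. A tuple $\tau$, with one candidate from each part, has a $K\times|A|$ incidence matrix with $A$. Let $\mu$ be the law of this matrix, and let $\nu$ be $\mu$ conditioned on every column being nonzero. Under $\nu$ the columns are independent and the rows are exchangeable.

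For $S\subseteq[K]$, let $\Lambda_S$ be the likelihood ratio of $\nu$ to $\mu$ on the rows in $S$. Let $Y$ be the total price of $A$. Then $\Lambda_{[K]}$ equals $e^Y$ if $\tau$ dominates $A$, and equals $0$ otherwise.

The quantity $D_j=\mathbb E_\nu\ln\Lambda_S$ depends only on $j=|S|$. Since $\mu$ has independent, identically distributed rows, $D_j$ is a linear function of $j$ minus the entropy of $j$ rows under $\nu$. By exchangeability this entropy is concave in $j$. Thus $D_j$ is convex, with $D_0=0$ and $D_K=Y$, and
$$D_j\le jY/K\le j(c/c')L.$$

Under $\nu$, $\ln\Lambda_S$ is a sum of at most $M$ independent bounded terms, one per column. Its variance is $O(L)$. Let $\mathcal G$ be the event that $\Lambda_S\le m^{|S|}$ for every $S$. As $\theta>c/c'$, Chebyshev's inequality gives $\nu(\mathcal G)\ge1/2$.

Let $X_\tau$ be the value of $\Lambda_{[K]}\mathbf 1_{\mathcal G}$ on the matrix of $\tau$, and let $X=\sum_\tau X_\tau$. Then $\mathbb EX\ge m^K/2$.

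Suppose $\tau$ and $\tau'$ agree exactly in the positions $S$. Given those rows, their matrices are independent, and the conditional mean of $\Lambda_{[K]}$ is $\Lambda_S$. Hence
$$\mathbb E[X_\tau X_{\tau'}]\le\mathbb E_\mu\left[\Lambda_S^2\,\mathbf 1\{\Lambda_S\le m^{|S|}\}\right]\le m^{|S|}.$$
There are at most $m^{2K-|S|}$ such ordered pairs, so $\mathbb EX^2\le2^Km^{2K}$. Therefore
$$\Pr[X>0]\ge(\mathbb EX)^2/\mathbb EX^2\ge2^{-K-2}.$$
□

The groups are independent. By a Chernoff bound, a fixed cheap set is dominated in this way in more than $M$ groups, except with probability $e^{-\Omega(L^3)}$. There are only $e^{O(L^2)}$ cheap sets. Also, a fixed candidate is nonadjacent to at least $d_{t+1}$ vertices of $W_t$, except with probability $e^{-\Omega(L^2)}$.

Fix an outcome in which all these events hold. Add edges until every candidate is nonadjacent to exactly $d_{t+1}$ vertices of $W_t$, for each $t$. The resulting graph has two properties.

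**(P1)** For each cheap set, more than $M$ groups contain $K$ candidates that dominate it.

**(P2)** Each candidate has exactly $d_t$ neighbors in layers $t,\dots,M$ and $Z$ together. This equals the size of layer $t$.

The second property follows by backward induction from $d_t=(|W_t|-d_{t+1})+M+d_{t+1}$.

### 4.2 The Adversary

Just before a gray vertex is scanned, the adversary may move its edges from some white vertices to others, keeping its degree fixed. Such a move changes nothing that a one-hop rule has seen so far.

The adversary acts during the first $M$ scans after the root. Suppose $s$ candidates have been scanned. It maintains that the marked vertices are the root, its neighbors, layers $1,\dots,s$, and some spares of layer $s+1$. There are three cases.

- **An element is chosen.** Its only white neighbor is $z$. Move that edge to a white spare of layer $s+1$. One exists because fewer than $M$ scans have been made.
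- **A candidate is chosen.** It is adjacent to all marked spares. By (P2), its yield equals the number of white vertices in layer $s+1$. Move its edges so that these are exactly its white neighbors.
- **A spare or a pendant vertex is chosen.** It has no white neighbor, and nothing changes.

**Theorem 4.2** *For every constant $c_0<C$, all sufficiently large $\Delta$, and every deterministic one-hop rule, there is a graph of maximum degree $\Delta$ on which the rule scans at least $c_0\gamma_c\ln\Delta$ vertices.*

*Proof:* Take the graph that results after $M$ scans. The rule makes the same choices on this fixed graph, and $z$ is still white after them. The root is still the unique vertex of maximum degree.

Let $s$ of these scans be of candidates, and let $A$ be the set of scanned elements. If $s=0$ then $A$ is empty. Otherwise $|A|\le M-s$, and each member of $A$ lies in one of the first $s$ layers. With $x=s/(KL)$, the total price of $A$ is at most
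$$\frac{M-s}{\sigma_s}\le KL\,\frac{c-x}{c'-x}\le\frac{c}{c'}KL.$$
So $A$ is cheap. By (P1), it is dominated by a set $R$ of $K$ candidates from a group in which no candidate was scanned. The adversary has moved no edge of $R$.

The set $R\cup\{r,z\}$ is connected. The root dominates the candidates and the pendant vertices, and $z$ dominates the unscanned elements. The set $R$ dominates $A$, the spares and $Z$. Thus $\gamma_c\le K+2$.

Including the root, the rule scans at least $M+1>cKL$ vertices. Choosing $c$ and $K$ with $cK/(K+2)>c_0$ completes the proof. □

**Remark:** The two models are incomparable, and neither lower bound covers a rule that has both kinds of information. Theorem 3.3 also leaves open whether knowing the overlaps of neighborhoods can reduce the factor 2. For deterministic one-hop rules the optimal ratio is $\Theta(\log\Delta)$, but we have only placed its leading constant between $C$ and $2e$.
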